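# Linear Absolute Capacity of Associative Memory Using a Monotonic Neuron Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—*An autocorrelation associative memory of n signum neurons holds only of order n/log n random patterns without error. Absolute capacity of order n has been regarded as an effect of nonmonotonic neurons. We prove that monotonic neurons attain it too, with the same memory matrix and no self-connections. There are a constant a₀ > 0 and one bounded, continuous, odd, nondecreasing output function such that, for m ≤ a₀n and with probability tending to one, each of m random patterns is exactly the sign pattern of an exponentially stable equilibrium. If m/n is confined to [α/2, α] with α ≤ a₀, a smooth asymmetric S-shaped function suffices. The constant a₀ is small and is not computed. We also bound the recalling ability of monotonic neurons. For any nondecreasing Lipschitz output function, a key with independent errors leaves a positive fraction of wrong neurons at every fixed time, with a bound that depends on neither the function nor the time.*

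**Keywords**—Autocorrelation associative memory, Absolute capacity, Sigmoid neuron, Equilibrium state, Discrepancy, Stability.

## 1. INTRODUCTION

The autocorrelation associative memory goes back to Amari (1972), Kohonen (1972) and Nakano (1972), among others. Hopfield (1982, 1984) described it by an energy function, for signum neurons and for analog neurons with an increasing output function.

Two capacities of this model must be distinguished. If a small fraction of errors is allowed, $n$ signum neurons hold a number of patterns proportional to $n$ (Amit, Gutfreund, & Sompolinsky, 1985; Newman, 1988; see also Stojnic, 2024). The absolute capacity, which allows no error, is only of order $n/\log n$ (McEliece, Posner, Rodemich, & Venkatesh, 1987; Bovier, 1999). The logarithm comes from the Gaussian tail of the crosstalk. Gaussian crosstalk also appears in the mean-field theory of sigmoid neurons (Kühn, Bös, & van Hemmen, 1991), and the same limitation is customarily ascribed to them.

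Morita (1993) found by simulation that nonmonotonic neurons recall without error at a positive memory ratio. Yoshizawa, Morita, and Amari (1993) explained this with a piecewise linear model whose equilibrium output is orthogonal to all patterns but one. They measured absolute capacity by the existence of a stable equilibrium in the quadrant of a pattern. A geometric approximation gave them about $0.4n$, which they contrasted with $n/(2\log n)$ for the conventional model.

Related accounts of nonmonotonic neurons were given by Shiino and Fukai (1993), Brunel and Zecchina (1994), Yanai and Amari (1996), and Kabashima and Mimura (2025). Patterns can also be retained at high load by intrinsically bistable elements (McGraw & Menzinger, 2003), which amounts to adding self-connections. We know of no earlier result giving linear absolute capacity for unbiased patterns with monotonic neurons and the unmodified autocorrelation matrix.

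In this paper we show that the order $n$ found by Yoshizawa et al. does not require nonmonotonicity. We keep their memory matrix, dynamics and criterion, and construct nondecreasing output functions that meet the criterion at a small positive memory ratio (Corollaries 6 and 7). The construction starts from their crosstalk-free output vector and rounds it, by discrepancy theory, to a state that monotonic neurons can sustain. We then prove a limitation that monotonicity does impose: with a Lipschitz output function, the errors in a random key cannot be reduced to a vanishing fraction in bounded time (Theorem 8).

## 2. THE ASSOCIATIVE MEMORY MODEL

The patterns $s^{(1)},\dots,s^{(m)}$ are independent and uniform on $\{\pm1\}^n$. They form the columns of the $n\times m$ matrix $S$. The memory matrix and the memory ratio are

$$W=\frac1nSS^T-aI,\qquad a=\frac mn, \tag{1}$$

so that $w_{ii}=0$. The internal potentials obey

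$$\frac{du}{dt}=-u+Wf(u), \tag{2}$$

where $f$ acts on each component. The recalled pattern is $\operatorname{sgn}u$. We say that $f$ *stores all patterns* if, for every $\mu$, eqn (2) has a locally exponentially stable equilibrium with $s_i^{(\mu)}u_i>0$ for all $i$.

For nondecreasing $f$ and small $a$, this criterion cannot be met by stabilizing every quadrant. Indeed, an equilibrium satisfies $u+af(u)=Sw$ for some $w\in\mathbb R^m$. Hence $u_i$ has the sign of $(Sw)_i-af(0)$. Since $n$ hyperplanes cut $\mathbb R^m$ into at most $(e/a)^m$ cells, only an exponentially small fraction of the $2^n$ open quadrants contain an equilibrium.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|$ for the operator norm. Except in Appendix D, $C$ and $c$ denote positive absolute constants that may change from line to line. The absolute constant $a_0>0$ is taken sufficiently small in terms of them.

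## 3. EQUILIBRIUM STATE OF THE MONOTONIC MODEL

Fix slopes $c_-,c_+\ge0$ with $c_-+c_+=3/2$, and a step height $J>0$. We prescribe the output function on three intervals:

$$f(u)=\begin{cases}-1+c_-(u+1), & -\frac32\le u\le-\frac12,\\[2pt] 1+c_+(u-1), & \frac12\le u\le\frac32,\\[2pt] 1+c_+(u-1)+J, & 3\le u\le8.\end{cases} \tag{3}$$

The memory ratios to be considered are those with

$$(\log n)^{-2}\le a\le a_0,\qquad 1\le aJ\le2. \tag{4}$$

The idea is as follows. The mean slope is $3/4$, so the network amplifies a small change of the overlaps by a factor of about 4. If one neuron raises its output by $J$, it therefore receives about $4aJ-aJ=3aJ$ back through the other neurons. This is the reaction term familiar from Shiino and Fukai (1993). Here it allows a neuron to rest in either the second or the third interval. Both states have the same sign, so we may choose between them in order to control the crosstalk.

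Fix a pattern, say $s=s^{(1)}$. Let $I_\pm=\{i:s_i=\pm1\}$, and let $S_\pm$ consist of the rows of $S$ in $I_\pm$. Let $D$ be diagonal with entries $c_\pm$ on $I_\pm$. Put

$$\Lambda=(I+aD)^{-1},\qquad K=\Big(I-\frac1nS^TD\Lambda S\Big)^{-1},\qquad R=\frac1n\Lambda SKS^T\Lambda-a\Lambda,$$

and define

$$u(y)=R\big((I-D)s+Jy\big),\qquad y\in\mathbb R^n. \tag{5}$$

**THEOREM 1.** *Assume eqns (3) and (4), and that $K$ exists. Let $y\in\{0,1\}^n$ vanish outside $I_+$, and suppose that $u=u(y)$ satisfies*

$$|u_i-s_i-3aJy_i|\le\tfrac14\qquad(i=1,\dots,n). \tag{6}$$

*Then $u$ is an equilibrium of eqn (2) with $s_iu_i\ge3/4$ for all $i$. Moreover, $f$ is affine with slope $D_{ii}$ on $[u_i-\frac14,u_i+\frac14]$.*

*Proof.* If $y_i=0$, then $|u_i-s_i|\le1/4$. If $y_i=1$, then $s_i=1$ and $15/4\le u_i\le29/4$. This gives the assertions on signs and slopes. It also gives $f(u)=Du+v$, where $v=(I-D)s+Jy$.

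Put $w=KS^T\Lambda v/n$, so that $u=\Lambda(Sw-av)$. Using $I-aD\Lambda=\Lambda$, we obtain

$$f(u)=D\Lambda Sw+\Lambda v,\qquad \frac1nS^Tf(u)=(I-K^{-1})w+K^{-1}w=w.$$

Therefore $Wf(u)=Sw-af(u)=\Lambda(Sw-av)=u$. ∎

## 4. ESTIMATES OF THE CROSSTALK

In this section we prepare the solution of eqn (6). We first estimate $R$, then cancel the crosstalk with a fractional vector $y$, and finally round that vector.

### 4.1. Estimate of the Response Matrix

**THEOREM 2.** *Uniformly for $(\log n)^{-2}\le a\le a_0$, the following hold with probability $1-O(n^{-2})$:*

(a) $\|S_\pm^TS_\pm/n-\frac12I\|\le C\sqrt a$;

(b) *$K$ exists, and $|R_{ii}-3a|\le Ca^{3/2}$ for all $i$;*

(c) *$\|S_+z\|_1\ge n|z|/5$ for all $z\in\mathbb R^m$;*

(d) *$\big(\sum_{j\ne i}|R_{ij}|^{10}\big)^{1/10}\le C\sqrt a\,n^{-2/5}$ for all $i$.*

*Proof.* See Appendix A.

### 4.2. Cancellation by a Fractional State

**THEOREM 3.** *Assume eqn (4) and the conclusions of Theorem 2. There is a vector $\bar y$, vanishing outside $I_+$, such that*

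$$0\le\bar y_i\le Ca^{3/2},\qquad \|u(\bar y)-s\|_\infty\le C\sqrt a. \tag{7}$$

*Proof.* See Appendix B.

The proof makes the overlaps with all other patterns vanish exactly. This is the orthogonality condition in Theorem 1 of Yoshizawa et al. (1993). Their neuron produces the required corrections through its negative slope. Ours must imitate them by placing a few neurons in the third interval.

### 4.3. Estimate of the Rounding Error

Independent random rounding of $\bar y$ would bring back the Gaussian tail and the factor $\log n$. We use instead the partial coloring method of Spencer (1985), in the form due to Lovett and Meka (2015).

**THEOREM 4.** *Let every row of an $n\times n$ matrix $B$ have $\ell_{10}$ norm at most $\beta n^{-2/5}$. Let $\bar y\in[0,1]^n$ satisfy $\sum_i\bar y_i\le pn$, where $0<p\le1$. Then there is $y\in\{0,1\}^n$, vanishing wherever $\bar y$ does, such that*

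$$\|B(y-\bar y)\|_\infty\le C\beta p^{3/8}.$$

*Proof.* See Appendix C.

## 5. LOWER BOUNDS ON THE MEMORY CAPACITY

**THEOREM 5.** *Let $f$ satisfy eqn (3), and let eqn (4) hold. Then $f$ stores all patterns with probability $1-O(1/n)$, uniformly in $a$ and $J$.*

*Proof.* Fix a pattern and assume the conclusions of Theorem 2. Take $\bar y$ from Theorem 3, and let $B$ be $R$ with its diagonal set to zero. Theorem 4 applies with $\beta=C\sqrt a$ and $p=Ca^{3/2}$. Since $J\le2/a$, it gives a binary vector $y$, vanishing outside $I_+$, with

$$J\|B(y-\bar y)\|_\infty\le Ca^{-1}a^{1/2}a^{9/16}=Ca^{1/16}.$$

By eqn (5),

$$u_i(y)=u_i(\bar y)+JR_{ii}(y_i-\bar y_i)+J\big(B(y-\bar y)\big)_i.$$

Theorem 2(b) gives $|JR_{ii}-3aJ|\le C\sqrt a$. Together with eqn (7), this yields

$$|u_i(y)-s_i-3aJy_i|\le Ca^{1/16}\le\tfrac14.$$

Theorem 1 now supplies the equilibrium. Its stability is verified in Section 6. A union bound over the $m\le n$ patterns completes the proof. ∎

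We give two monotonic completions of eqn (3).

**COROLLARY 6.** *For every $0<\alpha\le a_0$ there is a bounded, nondecreasing, Lipschitz $C^\infty$ function $f$, convex on $(-\infty,9/4]$ and concave on $[9/4,\infty)$, which stores all patterns with probability $1-O(1/n)$ whenever $\alpha/2\le m/n\le\alpha$.*

*Proof.* Put $J=2/\alpha$. Take the continuous piecewise linear function that equals $-1$ for $u\le-1/3$, has breakpoints $-1/3,\ 2,\ 5/2,\ 9$, and has successive slopes

$$0,\quad \tfrac32,\quad \tfrac32+2J,\quad \tfrac32,\quad 0.$$

Convolve it with a smooth even probability density supported in $[-1/10,1/10]$. The result has the stated shape and satisfies eqn (3) with $(c_-,c_+)=(0,3/2)$. Apply Theorem 5. ∎

This function is S-shaped but asymmetric, and it is designed for a range of memory ratios. The next one is odd and serves all ratios up to $a_0$.

**COROLLARY 7.** *For every $0<\varepsilon\le1/2$ there is a continuous, odd, nondecreasing function $f$, equal to the signum function outside $(-\varepsilon,\varepsilon)$, with the following property. For every sequence $1\le m(n)\le a_0n$, it stores all patterns with probability tending to one.*

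*Proof.* Put $\theta_{-1}=\varepsilon$, and for $l\ge0$ put

$$J_l=\frac{2^{l+1}}{a_0},\qquad \theta_l=\frac{\theta_{l-1}}{2(J_l+8)}.$$

Define $f$ on $\theta_l[\frac12,\frac32]\cup\theta_l[3,8]$ by requiring that $f(\theta_lu)/\theta_l$ satisfy eqn (3) with $c_\pm=3/4$ and $J=J_l$. On these intervals the arguments lie in $[\theta_l/2,\theta_{l-1}/2)$ and the values lie in $[5\theta_l/8,\theta_{l-1}/2)$. Set $f=1$ on $[\varepsilon,\infty)$, interpolate linearly in the gaps, and extend oddly with $f(0)=0$. The resulting function is continuous and nondecreasing.

If $a\ge(\log n)^{-2}$, choose $l$ with $1\le aJ_l\le2$. Apply Theorem 5 to eqn (2) written in the variable $u/\theta_l$.

If $a<(\log n)^{-2}$, take $u=Ws$. Then $s_iu_i$ equals $1-1/n$ plus $1/n$ times a sum of $(m-1)(n-1)$ independent signs. For large $n$, Hoeffding's inequality shows that $s_iu_i\ge3/4$ for all neurons and patterns, except with probability $n^2e^{-1/(50a)}=o(1)$. Near such a point the output is constantly $s$. Thus $u$ is an equilibrium with Jacobian $-I$. ∎

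The function in Corollary 7 is not Lipschitz at the origin. It is affine near every component of the equilibria constructed, so their local dynamics is unaffected.

## 6. STABILITY OF THE EQUILIBRIUM STATES

Let $u^*$ be an equilibrium obtained in Theorem 5, and put $z=u-u^*$. By Theorem 1, as long as $\|z\|_\infty\le1/4$, eqn (2) is exactly

$$\frac{dz}{dt}=-z+WDz. \tag{8}$$

Theorem 2(a) gives $\|W\|\le2$ and

$$\lambda_{\max}(D^{1/2}WD^{1/2})\le\frac1n\|S^TDS\|\le\frac34+C\sqrt a\le\frac45.$$

The vector $D^{1/2}z$ evolves under the symmetric matrix $-I+D^{1/2}WD^{1/2}$. Hence $|D^{1/2}z(t)|\le e^{-t/5}|D^{1/2}z(0)|$, and so $|WDz(t)|\le3e^{-t/5}|z(0)|$. Integrating eqn (8), we obtain

$$|z(t)|\le5e^{-t/5}|z(0)|.$$

If $|z(0)|<1/20$, the solution never leaves the linear region. Thus $u^*$ is exponentially stable, with a rate and a Euclidean radius independent of $n$. By comparison, the exactly crosstalk-free equilibria of Yoshizawa et al. (1993) are neutrally stable.

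## 7. ERRORS IN THE RECALLING PROCESS

The equilibria above depend on a careful choice of $y$. We now show that the dynamics does not find them from a noisy key in bounded time. Let $\Phi$ be the standard normal distribution function.

**THEOREM 8.** *Fix a nondecreasing Lipschitz function $f$, an amplitude $\kappa>0$ with $f(\kappa)>f(-\kappa)$, an error rate $0<\delta<1/2$, and a time $T>0$. Let $m/n\to a\in(0,\infty)$. Obtain $u(0)$ from $\kappa s^{(1)}$ by reversing each sign independently with probability $\delta$. Then for every $\varepsilon>0$, with probability tending to one,*

$$\frac1n\#\{i:s_i^{(1)}u_i(T)<0\}\ \ge\ 2\delta\,\Phi\!\left(-\frac1{\sqrt a}\right)-\varepsilon. \tag{9}$$

*Proof.* See Appendix D.

For example, take $a=0.32$ and initial direction cosine $1/2$, so that $\delta=1/4$. Every function covered by Theorem 8 leaves at least 1.9% of the neurons wrong at each fixed time, in the limit of large $n$. Yoshizawa et al. (1993) report that such keys lie in the basin of perfect recall for a nonmonotonic network with $n=1000$.

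## 8. CONCLUDING REMARK

We have shown that linear absolute capacity, defined by stable equilibria in the correct quadrants, is attained by monotonic neurons. The logarithmic loss of the signum model is therefore not a consequence of monotonicity. Monotonicity does impose the error bound (9) on the recalling process.

Our constant $a_0$ is very small, and we do not claim that monotonic neurons approach $0.4n$. Their best capacity remains open. So does the capacity of odd functions that are concave on the positive axis, such as $\tanh$, which our construction does not cover. Theorem 8 makes no assertion about times that grow with $n$.

## APPENDIX

### A. Proof of Theorem 2

We use two standard facts about independent uniform signs.

- An $N\times m$ sign matrix $A$ with $m\le N$ satisfies $\|A^TA/N-I\|\le C\sqrt{m/N}$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1).
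- A convex $L$-Lipschitz function of the signs differs from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$ (Talagrand, 1988).

By Hoeffding's inequality, $\big||I_+|-n/2\big|\le n\sqrt a$ except with probability $2e^{-2m}$. Condition on such an $s$, which fixes $I_\pm$ and $D$. Multiply the rows of $S$ by independent random signs. This leaves $S_\pm^TS_\pm$, $K$, $R_{ii}$, $|R_{ij}|$ and $\|S_+z\|_1$ unchanged. We may therefore treat $S$ as a matrix of independent signs, with $D$ deterministic. Denote its rows by $r_i^T$.

*Parts (a) and (b).* The first fact gives (a). It follows that

$$\Big\|\frac1nS^TD\Lambda S-\frac34I\Big\|\le C\sqrt a,\qquad \|K-4I\|\le C\sqrt a.$$

Since $|r_i|^2=m$ and $\Lambda_{ii}=1+O(a)$, we obtain

$$R_{ii}=\Lambda_{ii}^2\,r_i^TKr_i/n-a\Lambda_{ii}=3a+O(a^{3/2}).$$

*Part (c).* For a unit vector $z$, the variable $r_i\cdot z$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|r_i\cdot z|\ge1/\sqrt3$. Hence $\mathbb E\|S_+z\|_1\ge0.27n$ for small $a_0$.

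As a function of $S_+$, this norm is convex and $\sqrt n$-Lipschitz. It is therefore at least $n/4$ except with probability $Ce^{-cn}$. Take a union bound over a $1/20$-net of the unit sphere with at most $41^m$ points. For small $a_0$, the failure probability remains exponentially small. By (a), $\|S_+\|\le\sqrt n$, so passing from the net to the sphere loses at most $n/20$. This proves (c).

*Part (d).* Put $d_j=D_{jj}\Lambda_{jj}$, and let $S_{(i)}$ be $S$ without row $i$. Part (a) implies the event

$$\|S_{(i)}\|\le2\sqrt n,\qquad \Big\|\frac1n\sum_{j\ne i}d_jr_jr_j^T\Big\|\le\frac45. \tag{A.1}$$

This event does not involve $r_i$. On it, $K_i=(I-n^{-1}\sum_{j\ne i}d_jr_jr_j^T)^{-1}$ has norm at most 5. The Sherman–Morrison formula gives

$$Kr_i=\frac{K_ir_i}{1-d_ir_i^TK_ir_i/n},$$

and the denominator is at least $1-15a/2\ge1/2$. Thus $|R_{ij}|\le2|(B_ir_i)_j|$ for $j\ne i$, where $B_i=S_{(i)}K_i/n$.

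Condition on the other rows, subject to eqn (A.1). The rows of $B_i$ have length at most $5\sqrt{a/n}$, and $\|B_i\|\le10/\sqrt n$. Khintchine's inequality gives

$$\mathbb E\|B_ir_i\|_{10}\le Cn^{1/10}\sqrt{a/n}=C\sqrt a\,n^{-2/5}.$$

By convex concentration, the norm exceeds its mean by $\sqrt a\,n^{-2/5}$ with probability at most $C\exp(-can^{1/5})$. Sum this over $i$. Since $a\ge(\log n)^{-2}$, all the exceptional probabilities add up to $O(n^{-2})$. ∎

### B. Proof of Theorem 3

The compact convex set $\{S_+^T\xi/n:\|\xi\|_\infty\le1\}$ has support function $\|S_+z\|_1/n$. By Theorem 2(c), it contains the ball of radius $1/5$. This is a Kashin representation (cf. Lyubarskii & Vershynin, 2010).

Write $A_\pm=S_\pm^TS_\pm/n$ and $\lambda_\pm=(1+ac_\pm)^{-1}$. Let $e_1$ be the first unit vector of $\mathbb R^m$, so that $s=Se_1$. Put

$$b=\frac1nS^T\Lambda(I-D)s=\sum_\pm\lambda_\pm(1-c_\pm)A_\pm e_1.$$

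By Theorem 2(a), the vectors $b$, $K^{-1}e_1$ and $A_+e_1$ are within $C\sqrt a$ of $e_1/4$, $e_1/4$ and $e_1/2$, respectively. Hence there is an absolute constant $C_1$ such that

$$g=(1+2\tau)K^{-1}e_1-b-\tau A_+e_1$$

satisfies $|g|\le C_1\sqrt a$ for every $\tau\in[0,1]$.

Take $\tau=5C_1\sqrt a$, which is at most 1 for small $a_0$. There is then $\xi\in[-1,1]^{I_+}$ with $\tau S_+^T\xi/n=g$. Define

$$\bar y_i=\frac{\tau(1+\xi_i)}{\lambda_+J}\quad(i\in I_+),\qquad \bar y_i=0\quad(i\in I_-).$$

Since $1/J\le a$, we have $0\le\bar y_i\le Ca^{3/2}$.

Let $\bar v=(I-D)s+J\bar y$. The first column of $S_+$ consists of ones, so

$$\frac1nS^T\Lambda\bar v=b+\tau A_+e_1+g=(1+2\tau)K^{-1}e_1.$$

Consequently $u(\bar y)=\Lambda\big((1+2\tau)s-a\bar v\big)$. As $\|\bar v\|_\infty\le C$ and $\Lambda_{ii}=1+O(a)$, eqn (7) follows. ∎

### C. Proof of Theorem 4

We use Theorem 4 of Lovett and Meka (2015), with its approximation parameter sent to zero by compactness.

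**LEMMA C.1.** *Let $v_1,\dots,v_n\in\mathbb R^k$ and $x_0\in[-1,1]^k$. Let $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le k/16$. Then some $x\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|v_j\cdot(x-x_0)|\le t_j|v_j|$ for all $j$.*

By Hölder's inequality, a row of $B$ restricted to any $k$ coordinates has length at most $\beta(k/n)^{2/5}$. Apply the lemma with $t_j=4\sqrt{\log(16n/k)}$. At least half of these coordinates become $\pm1$, and the product with each row changes by at most

$$4\beta(k/n)^{2/5}\sqrt{\log(16n/k)}\le C\beta(k/n)^{3/8}.$$

Start from zero on a set $A$ and repeat on the coordinates not yet fixed. Summing a geometric series, we obtain $\chi$, equal to $\pm1$ on $A$ and zero elsewhere, with

$$\|B\chi\|_\infty\le C\beta(|A|/n)^{3/8}. \tag{C.1}$$

Replacing $\chi$ by $-\chi$ if necessary, we may assume $\sum_i\chi_i\le0$.

We now round one binary digit at a time, following Lovász, Spencer, and Vesztergombi (1986). The control of the total mass is as in Reis and Rothvoss (2022). Round $\bar y$ down to a vector $y^L$ of multiples of $2^{-L}$, with $L$ so large that $\|B(y^L-\bar y)\|_\infty\le\beta p^{3/8}$.

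Suppose that $l\ge1$ and that $y^l\in[0,1]^n$ consists of multiples of $2^{-l}$ with sum at most $pn$. The set $A$ where it is an odd multiple has at most $2^lpn$ elements. Take $\chi$ from eqn (C.1) and put $y^{l-1}=y^l+2^{-l}\chi$. This vector consists of multiples of $2^{-(l-1)}$ in $[0,1]$, and neither its sum nor its support has grown.

The final vector $y=y^0$ is binary, and

$$\|B(y-\bar y)\|_\infty\le\beta p^{3/8}+C\beta\sum_{l\ge1}2^{-l}(2^lp)^{3/8}\le C\beta p^{3/8}.\qquad∎$$

### D. Proof of Theorem 8

Here constants may depend on $f,\kappa,\delta,a,T$, but not on $n$ or the step size $h$. We write $s=s^{(1)}$.

*Discretization.* Let $h=T/k\le1/2$, with $k$ an integer. Mollify $f$ on the scale $h$ to obtain $f_h$. This function is nondecreasing, retains the Lipschitz bound, has bounded derivatives of orders one to three, and differs from $f$ by at most $Ch$. Define

$$u^{t+1}=(1-h)u^t+hWf_h(u^t),\qquad u^0=u(0).$$

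With probability tending to one, $\|W\|\le C$. Gronwall's inequality then gives

$$|u(T)-u^k|\le Ch\sqrt n,\qquad |u^t-u^0|\le Cth\sqrt n\quad(t\le k). \tag{D.1}$$

*The limiting neuron.* We use the following result of Han (2025, Definition 2.3 and Theorems 2.2 and 2.4). Let $H$ be a symmetric $N\times N$ matrix whose upper triangular entries are independent, centered and bounded by $C/\sqrt N$. Consider

$$z^t=HF_t(z^0,\dots,z^{t-1})+\widetilde F_t(z^0,\dots,z^{t-1}),$$

where $z^0$ is deterministic with bounded entries. The maps act coordinatewise. Their values at zero and their first three derivatives are uniformly bounded. Form a decoupled recursion by replacing $(HF_t)_i$ with

$$Z_i^t+\sum_{r<t}\Big(\sum_j\mathbb EH_{ij}^2\ \mathbb E\frac{\partial F_{t,j}}{\partial Z_j^r}\Big)F_{r,i},$$

where $Z_i$ is centered Gaussian and $\mathbb EZ_i^tZ_i^r=\sum_j\mathbb EH_{ij}^2\,\mathbb E[F_{t,j}F_{r,j}]$. For a fixed number of steps, coordinate averages of test functions with the same regularity differ from their expectations in the decoupled recursion by $o(1)$ in probability.

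Condition on $s$ and the key, and let $X$ be the matrix of the other patterns. Apply this result to

$$H=n^{-1/2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$

using one step for multiplication by $X^T$ and one for multiplication by $X$. In doing so, replace the scalar $s\cdot f_h(u^t)/n$ by the constant $M_t$ defined below. Inductively, the result shows that this scalar converges to $M_t$, so the replacement changes the iterates by $o(\sqrt n)$.

We obtain the following description. Let $\sigma$ be a uniform sign, and let $U_0$ be $\kappa\sigma$, reversed with probability $\delta$. The empirical law of $(s_i,u_i^t)$ converges in probability to the law of $(\sigma,U_t)$, where

$$U_{t+1}=(1-h)U_t+h\Big(\sigma M_t+\eta_t+a\sum_{r<t}L_{tr}f_h(U_r)\Big). \tag{D.2}$$

The coefficients are

$$M_t=\mathbb E[\sigma f_h(U_t)],\qquad \Gamma_{tr}=\mathbb E[f_h(U_t)f_h(U_r)],\qquad G_{tr}=\mathbb E\frac{\partial f_h(U_t)}{\partial\eta_r},\qquad L=(I-G)^{-1}.$$

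The matrix $G$ is strictly lower triangular. The process $\eta$ is centered Gaussian, independent of $(\sigma,U_0)$, with covariance $aL\Gamma L^T$.

Indeed, the pattern coordinates satisfy $Q=\zeta+GQ$, where $\zeta$ has covariance $\Gamma$. Thus $Q=L\zeta$, and each neuron receives $\eta_t+a\sum_{r\le t}L_{tr}f_h(U_r)$. The term $r=t$ cancels against $-aI$ in eqn (1). These are the equations that Kabashima and Mimura (2025) derived by the generating function method.

*Positivity.* We claim that $M$, $G$ and $L$ have nonnegative entries. Initially,

$$M_0=\tfrac12(1-2\delta)\big(f_h(\kappa)-f_h(-\kappa)\big)\ge c$$

for small $h$. Suppose the claim holds through time $t$. Then eqn (D.2) expresses $U_{t+1}$ as $\Psi_{t+1}(U_0;\sigma M+\eta)$, where the deterministic function $\Psi_{t+1}$ is nondecreasing in every argument. Hence row $t+1$ of $G$, and of $L=\sum_jG^j$, is nonnegative.

The arguments of $\Psi_{t+1}$ given $\sigma=1$ stochastically dominate those given $\sigma=-1$. Hence $M_{t+1}\ge0$, which proves the claim. In particular, $LM\ge M$ componentwise.

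*Comparison with a Gaussian channel.* The matrix $\Gamma-MM^T$ is the covariance of $(\sigma f_h(U_t))_t$, so it is positive semidefinite. We may therefore write

$$\eta=\sqrt a\,g\,LM+\tilde\eta,$$

where $g$ is standard normal, and $g$, $\tilde\eta$ and $(\sigma,U_0)$ are independent. With $Y=\sigma+\sqrt a\,g$, we have

$$\sigma M+\eta=Y\,LM+\tilde\eta-\sigma(LM-M).$$

Put $\widehat U=\Psi_k(U_0;Y\,LM+\tilde\eta)$. Monotonicity gives $\sigma U_k\le\sigma\widehat U$.

Now $\operatorname{sgn}\widehat U$ is a guess of $\sigma$ based only on $(U_0,Y)$ and independent noise. Its error is at least the Bayes error. If $\varphi_a$ is the centered normal density of variance $a$, this gives

$$\Pr(\sigma U_k\le0)\ge\int\min\{\delta\varphi_a(y-1),\,(1-\delta)\varphi_a(y+1)\}\,dy\ge2\delta\,\Phi(-1/\sqrt a). \tag{D.3}$$

*Return to continuous time.* By eqn (D.1), $|M_t-M_0|\le Cth$. Thus $M_t\ge c$ whenever $th$ is below a positive constant. Differentiating eqn (D.2) and discarding nonnegative terms, we obtain

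$$\frac{\partial U_k}{\partial g}\ge\sqrt a\,h\sum_{t<k}(1-h)^{k-1-t}M_t\ge c.$$

Hence $\Pr(|U_k|\le2\rho)\le C\rho$ for all $\rho>0$, uniformly in small $h$.

By eqn (D.3) and convergence of the empirical law, the fraction of neurons with $s_iu_i^k<-\rho$ is at least $2\delta\Phi(-1/\sqrt a)-C\rho-o(1)$ in probability. By eqn (D.1), the fraction with $|u_i(T)-u_i^k|\ge\rho$ is at most $Ch^2/\rho^2$. Choosing first $\rho$ and then $h$ sufficiently small proves eqn (9). ∎
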